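# When can a periodic collective anomaly be detected in linear time?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A collective anomaly that recurs with a known period can be found by folding the data at that period and scanning the result. When the period is unknown, as in the search for exoplanets, this is repeated over many trial periods. We ask how much of that work is necessary. Consider $n$ observations, anomalies of duration $w$ and a period of order $P$, and write $M=nP/w^2$. The data may contain Gaussian noise and any nuisance signal that is negligible after folding at every period searched. We show that the sharp detection threshold for the total signal to noise ratio is $\sqrt{2\log M}$, and that it can be attained in time $n+M$, up to logarithmic factors. Our main result is that this running time has the optimal exponent under the Strong Exponential Time Hypothesis, even for signals well above the threshold. Under this hypothesis, near linear time detection is therefore possible if and only if the duration is at least the square root of the period, up to factors of $n^{o(1)}$.

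*Keywords:* Epidemic Changepoints, Exoplanets, Fast Folding, Fine-Grained Complexity, Robust Detection.

## 1 Introduction

Many anomalies of scientific interest recur at regular intervals. A planet passing in front of its star, for instance, produces a short dip in the star's light curve once per orbit. A single dip is often too weak to be seen. The usual remedy is to reduce the observation times modulo the period, so that all dips fall on top of each other, and to look for one anomalous segment in the folded series.

Fisch, Eckley and Fearnhead (2018) take this route with their method CAPA, which detects collective and point anomalies at an empirical cost close to linear. The period of a planet is not known in advance, so they fold each light curve at almost 20,000 trial periods and run CAPA on every fold. It is this outer loop that determines the cost of the analysis. Could the whole search be done in linear time?

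Astronomers have devoted much effort to speeding up the loop. The standard statistic is the box least squares periodogram of Kovács, Zucker and Mazeh (2002). The fast folding algorithm of Staelin (1969) shares additions between nearby periods, and has been developed for pulsars by Morello et al. (2020) and for transits by Shahaf et al. (2022). Folds can also be computed in the Fourier domain (Ransom, Eikenberry and Middleditch, 2002; Ransom, 2026). These methods spend at least one operation on each resolvable pair of period and phase. Kumar and Zackay (2026) use pruning to avoid enumerating the orbital parameters of binary pulsars, so it is not evident that enumeration is necessary.

On the statistical side, sharp detection thresholds are available for intervals and other geometric objects (Arias-Castro, Donoho and Huo, 2005) and for sparse sums of sinusoids (Cai, Eldar and Li, 2016). The closest computational lower bound that we know is due to Jin and Xu (2023). They show that finding a four-term arithmetic progression among $m$ integers requires time $m^{2-o(1)}$ under the 3SUM hypothesis. That bound concerns an exact, noiseless problem, and is measured in the size of a sparse set rather than the length of a series. We know of no earlier superlinear lower bound for detecting a periodic anomaly in noise.

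We provide two results. The first identifies the sharp detection threshold and shows that a version of Fourier domain folding attains it. Its ingredients are standard. The second, which is the main contribution, is a conditional lower bound on the running time of every test. It matches the cost of folding at all polynomial scalings of period and duration. It rests on a construction that turns a Boolean formula into light curves. If the formula is unsatisfiable, their periodograms are uniformly flat. If it has a unique solution, one of them has a periodogram uniformly close to that of a single planet, resonances included.

Section 2 sets out the model and Section 3 the algorithm. The theorems are stated in Section 4, and Section 5 interprets them for the Kepler data. Theorems and propositions are proved in the appendix, and lemmata in the supplementary material that follows it.

## 2 A Modelling Framework for Periodic Anomalies

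Fix constants $0\le\omega<\alpha<1$. Let $P$ and $w$ be known integers with
$$P=n^{\alpha+o(1)},\qquad w=n^{\omega+o(1)},\qquad w\ge\log n .$$
For a real phase $a$ and a real period $d\in[P,2P]$, define the *train*
$$T(a,d)=\{t\in\{1,\dots,n\}: 0\le t-a-jd<w\ \text{ for some } j\in\mathbb Z\}.$$
We call the times belonging to a given $j$ the $j$th transit. The *score* of a series $x$ on a train is
$$Z_x(a,d)=-\sqrt{\frac{d}{nw}}\sum_{t\in T(a,d)}x_t .$$
We refer to the function $Z_x$ as the periodogram, and write $\|x\|_*$ for the supremum of $|Z_x(a,d)|$ over $a\in\mathbb R$ and $d\in[P,2P]$.

Suppose that the typical distribution is $N(0,1)$. Since $|T(a,d)|=(n/d+O(1))w$, fitting an epidemic change in mean to the corresponding segment of the folded data reduces the cost by $(1+o(1))Z_x(a,d)^2$. About $P/w$ phases and $n/w$ periods can be resolved, so the effective number of trains is
$$M=nP/w^2 .$$

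We model the data as
$$x_t=-\rho'\sqrt{\frac{d}{nw}}\;\mathbb 1\{t\in T(a,d)\}+\nu_t+\eta_t,\qquad \eta_t\overset{i.i.d.}{\sim}N(0,1).\tag{1}$$
The first term is a periodic anomaly, or planet, of total signal to noise ratio $\rho'$. The sequence $\nu$ is an unknown deterministic nuisance. It may contain point anomalies, aperiodic collective anomalies, or errors left by preprocessing, provided that these wash out on folding.

The detection problem $\mathcal D(\rho,\tau)$ is to test
$$H_0:\ \rho'=0\qquad\text{against}\qquad H_1:\ \rho\le\rho'\le n ,$$
where $a$ and $d\in[P,2P]$ are unknown, and $\|\nu\|_*\le\tau$ and $\max_t|\nu_t|\le n$ under both hypotheses. The upper bounds of $n$ only limit the size of the numbers. The *error* of a test is its largest probability of a wrong decision over all these distributions. Note that the nuisance moves no score by more than $\tau$. Any method that thresholds the periodogram therefore tolerates it automatically.

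Running times refer to a randomised word RAM, with the data rounded to multiples of $n^{-3}$. We assume that $P$, $w$ and $\rho$ can be computed from $n$ in time $O(n)$.

## 3 Inference for Periodic Anomalies

Folding the data afresh at each of $n/w$ periods costs $n^2/w$ operations. A slight smoothing in phase allows each fold to be computed from few Fourier coefficients instead. Let $\Delta=w/\log n$ and $s=\lceil10\log n\rceil$. Let $\xi$ be the mean of $s$ independent uniform variables on $[-\Delta,\Delta]$, and put
$$\bar Z_x(a,d)=\mathbb E_\xi\, Z_x(a+\xi,d).$$

> **Algorithm 1** (Smoothed period search)
>
> **Input:** Observations $x_1,\dots,x_n$ and a constant $\epsilon>0$.
>
> 1. Let $G$ be the power of two in $[2P/\Delta,4P/\Delta)$.
> 2. For each $d\in[P,2P]$ in the grid $P+(\Delta P/n)\mathbb Z$, compute $\bar Z_x(id/G,d)$ for $0\le i<G$.
>
> **Output:** Reject $H_0$ if one of these values exceeds $\sqrt{(2+\epsilon/2)\log M}$.

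**Proposition 1.** *If $\max_t|x_t|\le3n$, all values in Algorithm 1 can be computed to within $o(1)$ using $O((n+M)\log^4n)$ arithmetic operations on numbers of polylogarithmic length.*

The proof, given in the appendix, combines Fourier domain folding with the Taylor series evaluation of Fourier transforms of Anderson and Dahleh (1996).

## 4 Theory for the Period Search

We first determine how strong a planet must be in order to be detected, and then how long its detection must take.

### 4.1 The Detection Threshold

**Theorem 1.** *Let $0<\epsilon<2$.*

*a) The error of Algorithm 1 for $\mathcal D(\sqrt{(2+\epsilon)\log M},\,1)$ tends to $0$.*

*b) Every test for $\mathcal D(\sqrt{(2-\epsilon)\log M},\,0)$ has error at least $1/2-o(1)$.*

To first order, the nuisance therefore has no statistical cost.

### 4.2 The Cost of Detection

Our lower bounds use the randomised Strong Exponential Time Hypothesis (Impagliazzo and Paturi, 2001).

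**Assumption 1.** *For every $\epsilon>0$ there is an $A$ such that no randomised algorithm with bounded error decides, in time $O(2^{(1-\epsilon)N})$, the satisfiability of CNF formulae with $N$ variables and at most $A$ literals per clause.*

**Theorem 2.** *Suppose that Assumption 1 holds and that $\alpha>2\omega$. Let $0<\tau\le1\le\rho$ satisfy*
$$\rho/\tau=o\Big(\min\big\{w,\ \exp((\log n)^{1/7})\big\}\Big).\tag{2}$$
*Then for every $\epsilon>0$, no test for $\mathcal D(\rho,\tau)$ runs in time $O(M^{1-\epsilon})$ and has error at most $1/3$ for all large $n$.*

Condition (2) covers the parameters of Theorem 1a, because $w\ge\log n$. When $\omega>0$, it also allows the planet to exceed the threshold by any power of $\log n$ while $\tau$ tends to zero. The theorem applies to all algorithms, whether or not they fold the data.

**Corollary 1.** *Suppose that Assumption 1 holds, and let $\epsilon>0$.*

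*a) The problem $\mathcal D(\sqrt{(2+\epsilon)\log M},1)$ can be solved with vanishing error in time $n^{1+o(1)}$ if and only if $\omega\ge\alpha/2$.*

*b) If $\omega<\alpha/2$, then $\|x\|_*$ cannot be approximated within a factor of $\exp((\log n)^{1/8})$ in time $O(M^{1-\epsilon})$, even for series with at most $P$ non-zero entries.*

The proof of Theorem 2 encodes an assignment in the phase and period of a train, by Chinese remaindering. A train meets each of a family of short windows in at most one position, and this position reveals one linear combination of the encoded numbers. We fill the windows so that summing along the train inverts a Radon transform over finite fields (Matúš and Flusser, 1993). The sum then evaluates a Chebyshev approximation to the formula (Nisan and Szegedy, 1994). Chinese remaindering and Chebyshev polynomials have both been used in lower bounds for inner product search, by Chen (2020) and Ahle et al. (2016) respectively.

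The main difficulty is that the resulting data must follow model (1). This requires two-sided control of the score at every real phase and period, including those that encode no assignment.

### 4.3 Faint Nuisance Signals

The nuisance used for Theorem 2 may have large entries, and one might hope to escape the bound by removing outliers first. For long periods this does not help.

**Theorem 3.** *Suppose that Assumption 1 holds. For every $\omega<1/2$ and $\epsilon>0$ there is an $\alpha_0<1$ with the following property. If $\alpha>\alpha_0$, the conclusion of Theorem 2 for this $\epsilon$ remains true when the nuisance is also known to satisfy*
$$\max_t|\nu_t|\le w^{-1/2}n^{-(1-\alpha)/3}.$$

In particular, short transits with long periods require almost quadratic time, even when the nuisance is polynomially smaller than the noise at every observation. Our proofs do need some nuisance. The complexity of the problem with $\nu=0$ remains open.

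## 5 Implications for Kepler Light Curve Data

The results are asymptotic, so the following figures only indicate scale. Four years of half-hourly measurements give $n\approx70{,}000$. The planet Kepler 1132-b, recovered by Fisch et al. (2018), has a period of 62.9 days, or about 3,000 observations. At this period, the linear time regime $w\ge\sqrt P$ would require transits lasting more than a day.

For an illustrative duration of six hours we have $w=12$ and $M\approx1.5\times10^6$, which gives a threshold of $\sqrt{2\log M}\approx5.3$. The resolution in period, $wP/n$, is then about $0.01$ days. This agrees with the spacing of the grid used in that study.

## 6 Appendix: Proofs

Throughout, $n$ is sufficiently large, and $\|u\|_d$ denotes the distance from $u$ to $d\mathbb Z$.

### 6.1 Proof of Proposition 1

Let $\hat x(f)=\sum_tx_t\mathrm e^{-2\pi\mathrm i ft}$. The function $a\mapsto\bar Z_x(a,d)$ is continuous and $d$-periodic, with Fourier series
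$$\bar Z_x(a,d)=-\frac1{\sqrt{nwd}}\sum_{h\in\mathbb Z}\hat x(h/d)\,\psi(h/d)\,\mathrm e^{2\pi\mathrm iha/d},\qquad
\psi(f)=\Big(\frac{\sin(2\pi f\Delta/s)}{2\pi f\Delta/s}\Big)^{s}\int_0^w\mathrm e^{2\pi\mathrm ifv}\,dv .$$
We have $|\hat x|\le3n^2$ and $|\psi(f)|\le w\,(s/(2\pi\Delta|f|))^s$. The terms with $|h|>sd/\Delta$ therefore contribute $o(1)$.

Let $n'$ be the power of two in $[n,2n)$. Write $f=m/n'+f'$, with $m$ an integer and $|f'|\le1/(2n')$. Then
$$\hat x(f)=\sum_{l\ge0}\frac{(-2\pi\mathrm if'n)^l}{l!}\sum_tx_t(t/n)^l\mathrm e^{-2\pi\mathrm imt/n'} .$$
Keeping $s$ terms leaves an error of $O(n^2\pi^s/s!)$, which is smaller than any power of $1/n$. After $s$ fast Fourier transforms of length $n'$, each value of $\hat x\psi$ thus costs $O(\log n)$ operations.

For each period we evaluate $O(sP/\Delta)$ coefficients, add those with equal $h$ modulo $G$, and apply one transform of length $G$. There are $O(n/\Delta)$ periods, which gives the stated count. All intermediate quantities are polynomially bounded, so polylogarithmic precision suffices. ∎

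### 6.2 Proof of Theorem 1

We use two lemmata. The first is a version of a classical lemma of Vinogradov (see Green and Tao, 2012), and is needed again in Section 6.3.

**Lemma 1.** *Let $0<\delta<1$, $k\ge2/\delta$ and $8w\le\delta d$. Suppose that $\|u+jd^*\|_d<w$ for at least $\delta k$ out of $k$ consecutive integers $j$. Then $\|qd^*\|_d\le32w/(\delta^2k)$ for some integer $1\le q\le2/\delta$.*

**Lemma 2.** *There are $M'=M^{1-o(1)}$ trains whose pairwise intersections have size $O(nw/(P\log^2n))$.*

**Part a.** With probability tending to one, Proposition 1 applies. Each $\bar Z_\eta(a,d)$ is a centred Gaussian variable of variance at most $1+o(1)$, and $|\bar Z_\nu|\le1$. The grid has $O(M\log^2n)$ points. By a Bonferroni correction, the probability of rejection under $H_0$ tends to $0$.

Under $H_1$, take the true phase in $[0,2P)$. Choose a grid period within $\Delta P/n$ of the true one, and a grid phase that is, modulo this period, within $\Delta$ of the true one. For every value of $\xi$, each transit is then displaced by at most $3\Delta=o(w)$. The statistic at this grid point has mean at least $(1-o(1))\rho'-1$, and so exceeds the threshold with probability tending to one.

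**Part b.** Let $\theta^1,\dots,\theta^{M'}$ be planets of strength $\rho=\sqrt{(2-\epsilon)\log M}$ on the trains of Lemma 2. Their Euclidean norms are $\rho_i=(1+o(1))\rho$, and $\langle\theta^i,\theta^j\rangle=o(1)$ for $i\ne j$, uniformly.

Put $u=\sqrt{2\log M'}$, so that $u-\rho_i\to\infty$. Define the likelihood ratios and their truncations by
$$L_i=\exp(\langle\theta^i,x\rangle-\rho_i^2/2),\qquad\tilde L_i=L_i\,\mathbb 1\{\langle\theta^i,x\rangle\le\rho_iu\}.$$
Under pure noise, and for $i\neq j$,
$$\mathbb E\tilde L_i=\Phi(u-\rho_i)\to1,\qquad\mathbb E\tilde L_i\tilde L_j\le\mathrm e^{\langle\theta^i,\theta^j\rangle}\to1,\qquad\mathbb E\tilde L_i^2\le M'\mathrm e^{-(u-\rho_i)^2/2}=o(M').$$
Hence the average of the $\tilde L_i$ tends to $1$ in mean square. The average of the $L_i$ is at least as large and has mean $1$, so it tends to $1$ in $L^1$. The total variation distance between pure noise and the uniform mixture of these alternatives therefore tends to $0$. ∎

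### 6.3 Proofs of Theorems 2 and 3

We rely on two published results.

* Calabro et al. (2008) show that Assumption 1 is equivalent to the same statement for formulae promised to have at most one satisfying assignment.
* The sparsification lemma of Impagliazzo, Paturi and Zane (2001) states that, for any $\epsilon>0$, a formula of bounded clause width can be rewritten in time $2^{\epsilon N}N^{O(1)}$ as a disjunction of at most $2^{\epsilon N}$ formulae. These have the same variables, no greater width, and $O(N)$ clauses each.

Sparsification preserves the promise. It therefore suffices to consider a formula with $N$ variables, at most $AN$ clauses of at most $A$ literals, and at most one satisfying assignment. We show that a fast test decides its satisfiability in time $O(2^{(1-\epsilon')N})$, where $\epsilon'>0$ does not depend on $A$.

**Parameters.** Write $B=P/w$ and $\lambda=\log n$. We use a constant integer $r$, an integer $C=n^{\kappa+o(1)}$, and $E=C^{r+1}$.

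* For Theorem 2, fix $r>1+2/(\alpha-\omega)$. Let $C=\lceil n^\kappa\rceil$ and $\Gamma=(n/(CP))^{1/(r-1)}$. Here $\kappa>0$ is a rational constant, small enough that $E^5\le\Gamma\le\sqrt B$.
* For Theorem 3, let $r=1$ and $C=\lfloor n/P\rfloor$, so that $\kappa=1-\alpha$. We take $\alpha$ close enough to $1$ that $E^{10}\le B$.

In both cases set
$$b=\lceil\lambda^{1/5}\rceil,\qquad R=2^{\lceil\lambda^{1/6}\rceil},\qquad\gamma=(r+1)/R,\qquad\delta=\exp(-\lambda^{1/7}).$$
Note that $1/\delta=n^{o(1)}$, $\lambda\gamma=o(\delta)$ and $n^{o(1)}/C=o(\delta)$.

**Encoding the formula.** List the primes in $[2^bR,2^{b+1}R]$ in increasing order. There are more than $\lambda$ of them. Put $X_0=X_1=B$, and $X_i=\Gamma$ for $2\le i\le r$.

Let $\mathcal P_i$ be the shortest initial run of the list whose product $\bar m_i$ is at least $X_i$. The set $\mathcal P=\mathcal P_0$ contains every $\mathcal P_i$, and $|\mathcal P|\le\lambda$. A *slot* is a pair $(i,p)$ with $p\in\mathcal P_i$. It is *free* if $p$ lies in the longest initial run whose product $m_i$ is at most $X_i/E^4$.

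Each free slot will hold $b=(1-o(1))\log_2p$ bits. We take $n$ to be the smallest sufficiently large power of two for which there are at least $N$ such bits, and assign the variables to distinct bits. Since $\prod_iX_i=(1+o(1))M/C$,
$$2^N=M\,C^{-1}E^{-4(r+1)}\,n^{o(1)}.\tag{3}$$

A *guess* consists of the following choices:

* an offset $z_{i,p}\in\mathbb F_p$ for each slot that is not free, the free slots having offset $0$;
* for $2\le i\le r$, a multiple $D_i$ of $w\ell$ in $[P\Gamma^{i-1}-3P,\ P\Gamma^{i-1}]$, where $\ell=\lfloor B/E^2\rfloor$.

We always set $D_1=P$. There are at most $E^{6r+2}n^{o(1)}$ guesses. Fix one.

For $u=(u_0,\dots,u_r)\in\mathbb F_p^{r+1}$, let
$$\phi_0(u)=u_0+u_1^2+u_2^3+\dots+u_r^{r+1},\qquad\phi_i(u)=u_i\quad(1\le i\le r).$$
The *content* of slot $(i,p)$ at $u$ is $\phi_i(u)-z_{i,p}$, read as an integer in $[0,p)$. Let $U_p$ be the set of $u$ at which slot $(0,p)$ has content less than $2^b$. A *symbol* at $p$ is an element of $U_p\cup\{\bot\}$. Define $\pi_p(u)=u$ for $u\in U_p$, and $\pi_p(u)=\bot$ otherwise.

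A symbol at $p$ is *legal* if it is not $\bot$, each free slot $(i,p)$ has content less than $2^b$ with all unassigned bits zero, and each other slot $(i,p)$ has content zero. We impose $V=O(\lambda)$ constraints on a tuple of symbols indexed by $\mathcal P$:

* for each prime, its symbol is legal;
* for each clause, the symbols holding its variables are legal and satisfy it.

A rational vector $e=(e_0,\dots,e_r)$ is a *solution* if it can be reduced modulo every $p\in\mathcal P$ and the symbols $\pi_p(e)$ meet all constraints. An unsatisfiable formula has no solution. For a uniquely satisfiable formula, all solutions have the same content in every slot.

**Lemma 3.** *There is a function $F$ on tuples of symbols which equals $1$ when all constraints hold, and is uniformly $o(\delta)$ otherwise. It is an explicit sum of $n^{o(1)}$ terms. Each term is bounded by $n^{o(1)}$ and depends only on the symbols at a set of primes with product $n^{o(1)}$.*

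**The light curve.** Let $[u]$ denote the unit mass at a symbol $u$. For $c\in\mathbb Z^r$ and $y\in\mathbb Z$, define
$$\mu^p_{c,y}=[\bot]+\sum_{u\in U_p}\Big(\mathbb 1\Big\{u_0+\sum_{i=1}^rc_iu_i\equiv y\ \ (\mathrm{mod}\ p)\Big\}-\frac1p\Big)\big([u]-[\bot]\big),$$
$$g(c,y)=\int F\ d\bigotimes_{p\in\mathcal P}\mu^p_{c,y}.$$
The signed measure $\mu^p_{c,y}$ has total mass $1$ and $\ell_1$ norm at most $1+2p^{r+1}$. Primes on which a term of $F$ does not depend therefore integrate out. By Lemma 3, $g$ is a sum of $n^{o(1)}$ functions, each bounded by $n^{o(1)}$ and depending on $(c,y)$ only modulo some $Q=n^{o(1)}$. Each value of $g$ can be computed in time $n^{o(1)}$.

Let $L=Ew$. For a *row* $c\in\{0,\dots,C-1\}^r$ and an integer $0\le y<\ell$, define the *site*
$$t(c,y)=1+\sum_{i=1}^rc_iD_i+Ly .$$
The sites of one row span less than $L\ell\le P/E$. The sums $\sum_ic_iD_i$ are at least $P$ apart and at most $n-P$. The intervals $[t(c,y),t(c,y)+w)$ are thus disjoint and lie in the observation window. We set
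$$\theta_t=-\rho\,\sqrt{\frac n{wP}}\ C^{-r}g(c,y)\qquad\text{for } t(c,y)\le t<t(c,y)+w,\tag{4}$$
and $\theta_t=0$ elsewhere.

A site is *hit* by $(a,d)$ if $0\le t(c,y)-a-jd<w$ for some integer $j$. Since $L>w$ and $L\ell+w<d$, each row has at most one hit. Let $h(a,d)$ be the fraction of rows with a hit, and let
$$S(a,d)=C^{-r}\sum_{\text{hits}}g(c,y).$$
Then
$$Z_\theta(a,d)=\rho\sqrt{d/P}\ \frac1w\sum_{i=0}^{w-1}S(a-i,d).\tag{5}$$

**The score of an arbitrary train.** We evaluate $S$ using three lemmata. Lemma 5 is a form of the Lipschitz principle of Davenport (1951).

**Lemma 4.** *If the rows with a hit affinely span $\mathbb R^r$, there are rational affine functions $y(c)=e_0+\sum_ie_ic_i$ and $j(c)$ which give the values of $y$ and $j$ at every hit.*

**Lemma 5.** *Let $\mathcal K\subseteq[0,C]^r$ be convex, and let $\Lambda$ be a coset of a subgroup of index $I$ in $\mathbb Z^r$. Then $|\mathcal K\cap\Lambda|=\operatorname{vol}(\mathcal K)/I+O(C^{r-1})$, with a constant depending only on $r$.*

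**Lemma 6.** *Let $y(c)=e_0+\sum_ie_ic_i$ be integer-valued on $c^0+\mathbf H\mathbb Z^r$, where $c^0\in\mathbb Z^r$ and $\mathbf H$ is a non-singular integer matrix. Let $s_p$ be the nullity of $\mathbf H$ modulo $p$. Let $\bar\mu^p$ be the average of $\mu^p_{c,y(c)}$ over $c=c^0+\mathbf Hv$ with $v\in\{0,\dots,p-1\}^r$.*

*a) If $s_p=0$, then $e$ can be reduced modulo $p$, and $\|\bar\mu^p-[\pi_p(e)]\|_1\le2\gamma$.*

*b) If $s_p\ge1$, then $\|\bar\mu^p\|_1\le5\gamma p^{s_p}$.*

**Proposition 2.** *The following holds uniformly over guesses, $a\in\mathbb R$ and $d\in[P,2P]$. If $h(a,d)<\delta$, then $S(a,d)=O(\delta)$. Otherwise Lemma 4 applies, and*
$$S(a,d)=h(a,d)\,\mathbb 1\{e\text{ is a solution}\}+O(\delta).$$

**Proof of Proposition 2:** If the rows with a hit lie in a hyperplane, then $h\le1/C$ and $|S|\le n^{o(1)}/C$, as required.

Otherwise apply Lemma 4. The set $\Lambda$ of $c\in\mathbb Z^r$ at which both $y(c)$ and $j(c)$ are integers is a coset $c^0+\mathbf H\mathbb Z^r$, of index $I=|\det\mathbf H|$. The rows with a hit are exactly the points of $\Lambda$ in the convex set
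$$\mathcal K=\{c\in[0,C-1]^r:\ 0\le y(c)<\ell,\ \ 0\le t(c,y(c))-a-j(c)d<w\}.$$
Put $h_0=\operatorname{vol}(\mathcal K)/(IC^r)\le1/I$. Lemma 5 gives $h=h_0+O(1/C)$.

Consider a term of $g$ with modulus $Q$. Split $\Lambda$ into $Q^r$ cosets according to the value of $v$ modulo $Q$, where $c=c^0+\mathbf Hv$. The term is constant on each coset, and by Lemma 5 each coset contains $h_0C^r/Q^r+O(C^{r-1})$ hits. If $v$ is uniform modulo $Q$, its residues modulo the primes dividing $Q$ are independent. Summing over the terms of $g$ therefore gives
$$S=h_0\int F\ d\bigotimes_{p\in\mathcal P}\bar\mu^p+O(n^{o(1)}/C).$$

**Case 1:** $s_p\ge1$ for some $p\in\mathcal P$. By the Smith normal form, $\prod_pp^{s_p}$ divides $I$. Hence $h\le1/R+O(1/C)<\delta$. By Lemma 6, the main term has absolute value at most
$$I^{-1}\prod_p\|\bar\mu^p\|_1\le5\gamma(1+2\gamma)^{|\mathcal P|}=o(\delta).$$

**Case 2:** $s_p=0$ for all $p\in\mathcal P$. By Lemma 6, the product measure is within $(1+2\gamma)^{|\mathcal P|}-1=o(\delta)$, in $\ell_1$, of the unit mass at $(\pi_p(e))_p$. Lemma 3 then gives $S=h\,\mathbb 1\{e\text{ is a solution}\}+o(\delta)$, which implies both claims. ∎

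**Satisfiable formulae.** The next lemma produces a train that encodes the satisfying assignment.

**Lemma 7.** *If the formula is satisfiable, there are a guess, an integer solution $e^*$, integers $J_1=1,J_2,\dots,J_r$, and a period $d^*\in[P,2P]$ such that*
$$0\le e_i^*\le2\ell/E\quad(0\le i\le r),\qquad|J_id^*-D_i-Le_i^*|\le w/E\quad(1\le i\le r).$$
*Moreover, $\Gamma/2\le J_i/J_{i-1}\le2\Gamma$ for $i\ge2$, and $k=CJ_r$ satisfies $kd^*=n(1+O(1/C))$.*

Fix these objects. Put $a^*=1+Le_0^*$ and $y^*(c)=e_0^*+\sum_ie_i^*c_i$. Then $0\le y^*(c)<\ell$ for every row, and
$$t(c,y^*(c))=a^*+\langle c,J\rangle\,d^*+O(w/C).\tag{6}$$
Call a period $d$ *resonant* if $k\|qd^*\|_d\le P/2$ for some integer $1\le q\le(2/\delta)^r$.

**Lemma 8.** *If $h(a,d)\ge\delta$ and the vector $e$ of Lemma 4 is a solution, then $e=e^*$ and $d$ is resonant.*

**Lemma 9.** *Let $f(j)=(1-\|a^*+jd^*-a\|_d/w)_+$. If $d$ is resonant, then*
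$$C^{-r}\sum_cf(\langle c,J\rangle)=\frac1k\sum_{j=0}^{k-1}f(j)+o(\delta).$$

**Proposition 3.** *a) If the formula is unsatisfiable, then $\|\theta\|_*=O(\rho\delta)$ for every guess.*

*b) If it is uniquely satisfiable, take the guess of Lemma 7. Let $\theta^*$ be the planet on $T(a^*,d^*)$ of strength $\rho'=\rho\sqrt{d^*/P}$. Then $\|\theta-\theta^*\|_*=O(\rho(\delta+1/w))$.*

**Proof of Proposition 3:** Part a follows from Proposition 2 and (5).

For part b, let $h^*(a,d)\le h(a,d)$ be the fraction of rows whose site $t(c,y^*(c))$ is hit. We claim that
$$S(a,d)=h^*(a,d)+O(\delta),\qquad\text{and}\qquad h^*(a,d)<\delta\ \text{ unless $d$ is resonant}.\tag{7}$$
This follows from Proposition 2 in each of three cases.

* If $h<\delta$, then $h^*<\delta$ and $S=O(\delta)$.
* If $h\ge\delta$ and $e$ is a solution, Lemma 8 shows that $h=h^*$ and that $d$ is resonant.
* If $h\ge\delta$ and $e$ is not a solution, then $S=O(\delta)$ and $e\ne e^*$. The rows counted by $h^*$ satisfy the non-trivial equation $y(c)=y^*(c)$, so $h^*\le1/C$.

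Let $\bar h=w^{-1}\sum_{i=0}^{w-1}h^*(a-i,d)$ and $\bar f=k^{-1}\sum_{j=0}^{k-1}f(j)$. By (5) and (7),
$$Z_\theta(a,d)=\rho\sqrt{d/P}\,\big(\bar h+O(\delta)\big).$$
An interval $[t,t+w)$ inside the observation window contains $(w-\|t-a\|_d)_++O(1)$ points of $T(a,d)$. By (6), this gives
$$\bar h=C^{-r}\sum_cf(\langle c,J\rangle)+O(1/w+1/C).$$
The transits of $T(a^*,d^*)$ have indices from $0$ to $k(1+O(1/C))$, so the same count gives
$$Z_{\theta^*}(a,d)=\rho\sqrt{d/P}\ \frac{d^*}{nw}\,|T(a,d)\cap T(a^*,d^*)|=\rho\sqrt{d/P}\,\big(\bar f+O(1/w+1/C)\big).$$

If $d$ is resonant, Lemma 9 completes the proof. If it is not, then $\bar h<\delta$ by (7). We also have $\bar f<\delta$, since otherwise Lemma 1 would give $k\|qd^*\|_d\le32w/\delta^2\le P/2$ for some $q\le2/\delta$. ∎

**Proof of Theorem 2:** Suppose that such a test exists. For each guess, construct $\theta$, add independent standard Gaussian noise, and run the test, stopping it at its time bound. Generating the rounded data to within $o(1)$ in total variation takes time $n^{1+o(1)}$. Repeat this $O(\log n)$ times with fresh noise and take the majority decision. Declare the formula satisfiable if $H_0$ is rejected for some guess.

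By (2) and (4), all entries of $\theta$ and $\theta^*$ are at most $n^{1/2+o(1)}$ in absolute value. Proposition 3 and (2) then have two consequences.

* If the formula is unsatisfiable, every guess produces data from $H_0$, with $\nu=\theta$.
* If it is satisfiable, some guess produces data from $H_1$, with $\nu=\theta-\theta^*$.

The answer is therefore correct with probability at least $2/3$. The running time is
$$E^{6r+2}\,n^{o(1)}\,(n+M^{1-\epsilon}).\tag{8}$$
We have $M=n^{1+\alpha-2\omega+o(1)}$ with $\alpha>2\omega$, and $E=n^{(r+1)\kappa+o(1)}$. Comparing (8) with (3) shows that, for small enough $\kappa$, the time is $O(2^{(1-\epsilon')N})$ for some $\epsilon'>0$. Both $\kappa$ and $\epsilon'$ depend only on $\alpha$, $\omega$ and $\epsilon$. The constant $A$ affects only the $o(1)$ terms. This contradicts Assumption 1. ∎

**Proof of Theorem 3:** Use the same reduction with $r=1$ and $\kappa=1-\alpha$. As $\alpha\to1$, the exponent of $n$ in (3) tends to $2-2\omega$. The exponent in (8) tends to $\max\{1,(1-\epsilon)(2-2\omega)\}$, which is smaller. We therefore reach the same contradiction when $\alpha$ is close enough to $1$.

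Since $C=\lfloor n/P\rfloor$, the entries of $\theta$ and $\theta^*$ are now at most $n^{o(1)}\sqrt{P/(nw)}=w^{-1/2}n^{-(1-\alpha)/2+o(1)}$ in absolute value. The nuisance thus obeys the stated bound. ∎

**Proof of Corollary 1:** We have $M\le n^{1+o(1)}$ exactly when $\omega\ge\alpha/2$. Part a therefore follows from Proposition 1 and Theorems 1 and 2.

For part b, run the reduction with $\rho=1$ and without noise. By Proposition 3, $\|\theta\|_*=O(\delta)$ for every guess if the formula is unsatisfiable, and $\|\theta\|_*\ge1-o(1)$ for some guess otherwise. The stated approximation separates these cases. Finally, $\theta$ has at most $C^r\ell w\le P$ non-zero entries. ∎

## 7 Supplementary Material: Proofs of the Lemmata

**Proof of Lemma 1:** Two of the stated integers differ by some $q\le2/\delta$, so $\sigma=\|qd^*\|_d<2w$. We may assume that $\sigma>0$.

Along a residue class modulo $q$, the point $u+jd^*$ moves round $\mathbb R/d\mathbb Z$ in steps of $\sigma$, through a total distance of at most $k\sigma/q$. It visits $(-w,w)$ at most $k\sigma/(qd)+2$ times. Each visit contains at most $2w/\sigma+1\le4w/\sigma$ terms. Summing over the classes gives
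$$\delta k\le4kw/d+8qw/\sigma\le\delta k/2+8qw/\sigma .$$
Hence $\sigma\le16qw/(\delta k)\le32w/(\delta^2k)$. ∎

**Proof of Lemma 2:** Consider the $(1+o(1))M$ trains with $a\in w\mathbb Z\cap[0,P-w]$ and $d\in(P+(wP/n)\mathbb Z)\cap[P,2P]$. Let $k_0=\lceil n/P\rceil+2$ and $\delta_0=\log^{-2}n$. Every such train has its transit indices in $[0,k_0)$. Say that two trains conflict if they share more than $\delta_0k_0w$ points.

Fix $(a,d)$. If $(a',d')$ conflicts with it, then $\|a+jd-a'\|_{d'}<w$ for more than $\delta_0k_0$ indices $j$. By Lemma 1, $d/d'$ is within $32w/(\delta_0^2n)$ of one of $O(\delta_0^{-2})$ fractions with denominator at most $2/\delta_0$. One grid step in $d'$ changes $d/d'$ by at least $w/(4n)$. There are thus $O(\delta_0^{-4})$ possible values of $d'$.

For each value of $d'$ the trains are disjoint, so at most $1/\delta_0$ of them conflict with $(a,d)$. Every train therefore has $O(\log^{10}n)$ conflicts, and greedy selection gives the result. ∎

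**Proof of Lemma 3:** Let $\mathrm{sat}$ be the number of constraints that hold. Let $\mathrm{Ch}_K$ be the Chebyshev polynomial of degree $K=\lceil\lambda^{3/4}\rceil$, and set
$$F=\mathrm{Ch}_K\Big(\frac{\mathrm{sat}}{V-1}\Big)\Big/\mathrm{Ch}_K\Big(\frac V{V-1}\Big).$$
If some constraint fails, the numerator is at most $1$ in absolute value. The denominator is at least $\frac12(1+\sqrt{2/V})^K=\exp(\Omega(\lambda^{1/4}))$. This proves the first claim.

The coefficients of $\mathrm{Ch}_K$ have absolute sum at most $3^K$. Expanding thus writes $F$ as a combination of at most $(V+1)^K$ products of at most $K$ constraint indicators, with coefficients of absolute sum at most $6^K$. Each product involves at most $AK$ primes, whose product is $\exp(O(\lambda^{19/20}))$. All these quantities are $n^{o(1)}$. ∎

**Proof of Lemma 4:** Interpolate $y$ and $j$ at $r+1$ affinely independent rows with hits, and consider any further hit. By Cramer's rule, these $r+2$ hits $(c^l,y^l,j^l)$ satisfy a relation $\sum_ln_l=0$, $\sum_ln_lc^l=0$. Here the $n_l$ are integers of size $O(C^r)$, and the coefficient of the further hit is non-zero. Combining the inequalities that define the hits gives
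$$\Big|L\sum_ln_ly^l-d\sum_ln_lj^l\Big|=O(C^rw).$$
The first term is $O(C^rP/E)=o(P)$, and the right-hand side is also $o(P)$. The integer $\sum_ln_lj^l$ must therefore vanish. It follows that the integer $\sum_ln_ly^l$ is $O(C^r/E)$, and so vanishes too. The further hit thus agrees with both interpolants. ∎

**Proof of Lemma 5:** The case $r=1$ is immediate. For $r>1$, the last coordinates of $\Lambda$ form a progression with some difference $m\le I$, and each fibre is a coset of index $I/m$ in $\mathbb Z^{r-1}$. Let $v(z)$ be the volume of the section of $\mathcal K$ at height $z$. By induction,
$$|\mathcal K\cap\Lambda|=\frac mI\sum_zv(z)+O(C^{r-1}),$$
where $z$ runs over the progression.

By Brunn's theorem, each set $\{v>u\}$ is an interval. Counting the progression in these intervals and integrating over $u$ gives $|\sum_zv(z)-\operatorname{vol}(\mathcal K)/m|\le\sup v\le C^{r-1}$. ∎

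**Proof of Lemma 6:** Take a line in $\mathbb F_p^{r+1}$, and let $i$ be the last coordinate that varies along it. On this line, $\phi_0$ is a polynomial of degree exactly $i+1$. The line therefore contains at most $(r+1)2^b\le\gamma p$ points of $U_p$. Partitioning into lines gives
$$|U_p\cap Y|\le\gamma|Y|\quad\text{for every affine subspace } Y \text{ of positive dimension.}\tag{9}$$

Write $u'=(u_1,\dots,u_r)$ and $e'=(e_1,\dots,e_r)$. The vector $\mathbf b=\mathbf H^\top e'$ is integral. At $c=c^0+\mathbf Hv$ we have, modulo $p$,
$$u_0+\langle c,u'\rangle-y(c)=\big(u_0+\langle c^0,u'\rangle-y(c^0)\big)+\langle v,\mathbf H^\top u'-\mathbf b\rangle .$$
For uniform $v$, this is uniform on $\mathbb F_p$ unless $u$ belongs to $W_1=\{u:\mathbf H^\top u'=\mathbf b\}$. For $u\in W_1$ it is constant, and it vanishes exactly when $u$ lies in $W_0=\{u\in W_1:u_0+\langle c^0,u'\rangle=y(c^0)\}$. Consequently,
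$$\bar\mu^p=[\bot]+\sum_{u\in U_p\cap W_0}\big([u]-[\bot]\big)-\frac1p\sum_{u\in U_p\cap W_1}\big([u]-[\bot]\big).$$
The sets $W_0$ and $W_1$ are either both empty or are affine subspaces of dimensions $s_p$ and $s_p+1$.

If $s_p=0$, then $p\nmid\det\mathbf H$. Hence $e$ can be reduced modulo $p$, and $W_0=\{e\bmod p\}$. The first two terms then equal $[\pi_p(e)]$, and the third has norm at most $2\gamma$ by (9).

If $s_p\ge1$, then (9) gives $\|\bar\mu^p\|_1\le1+4\gamma p^{s_p}$. This is at most $5\gamma p^{s_p}$, because $\gamma p\ge1$. ∎

**Proof of Lemma 7:** The satisfying assignment prescribes the content of every free slot. For $i\ge1$, it thereby prescribes a residue class for $e_i^*$ modulo $m_i$. Let $\zeta=w/E$. We construct nested intervals
$$\mathcal I_i=[d_i,\ d_i+\zeta/J_i],\qquad d_i=(D_i+Le_i^*)/J_i .$$
Choose $e_1^*\in[0,m_1)$ in its class. Then $\mathcal I_1\subset[P,P(1+E^{-2})]$.

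For $i\ge2$, put $J_i=\lfloor P\Gamma^{i-1}/d_{i-1}\rfloor=(1+o(1))\Gamma^{i-1}$. Let $D_i$ be the largest multiple of $w\ell$ not exceeding $J_id_{i-1}$, which is an admissible guess. Let $e_i^*$ be the smallest integer in its class with $D_i+Le_i^*\ge J_id_{i-1}$. Then $0\le e_i^*\le\ell/E+m_i$, and
$$D_i+Le_i^*+\zeta-J_id_{i-1}\le Lm_i+\zeta\le2w\Gamma/E^3\le\zeta J_i/J_{i-1}.$$
Hence $\mathcal I_i\subseteq\mathcal I_{i-1}$. Take any $d^*\in\mathcal I_r$.

Next choose $e_0^*\in[0,m_0)$ so that $\phi_0(e^*)$ gives the prescribed contents to the free slots $(0,p)$. For every slot that is not free, guess $z_{i,p}=\phi_i(e^*)\bmod p$. Then $e^*$ is a solution. The bounds on its entries follow from $m_i\le B/E^4\le\ell/E$.

Finally, if $r\ge2$ then $J_rd^*=n/C+O(P)$ and $CP/n\le1/\Gamma$. If $r=1$ then $kd^*=\lfloor n/P\rfloor P(1+O(E^{-2}))$. In both cases $kd^*=n(1+O(1/C))$. ∎

**Proof of Lemma 8:** For each $1\le i\le r$, some line of rows in direction $i$ contains at least $\delta C$ hits. Two of them are at a distance $q_i\le2/\delta$. Subtracting these hits shows that $q_ie_i$ is an integer of absolute value less than $\ell$, and that $\|q_i(D_i+Le_i)\|_d<w$.

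Put $q=\prod_iq_i\le(2/\delta)^r=n^{o(1)}$ and $\beta_i=q(e_i^*-e_i)$. Each $\beta_i$ is an integer with $|\beta_i|\le2q\ell$. It is divisible by $\bar m_i$, because $e$ and $e^*$ have the same content in every slot.

Choose $\sigma\equiv qd^*\pmod d$ with $|\sigma|=\|qd^*\|_d$. By Lemma 7,
$$\|J_i\sigma-L\beta_i\|_d\le2qw .\tag{10}$$
We show by induction that $\beta_i=0$ and $J_i|\sigma|\le2qw$.

For $i=1$, we have $|\beta_1|\le2q\ell<B\le\bar m_1$. Hence $\beta_1=0$, and (10) gives $|\sigma|\le2qw$.

For $i\ge2$, the induction hypothesis gives $J_i|\sigma|\le4qw\Gamma=o(P)$. We also have $|L\beta_i|\le2qP/E=o(P)$. Inequality (10) therefore holds with the absolute value in place of $\|\cdot\|_d$. It follows that $|\beta_i|\le6q\Gamma/E<\bar m_i$. Thus $\beta_i=0$ and $J_i|\sigma|\le2qw$.

In particular, $k|\sigma|\le2qwC\le P/2$, so $d$ is resonant.

We now know that $e_i=e_i^*$ for $i\ge1$. At any hit, $e_0-e_0^*=y(c)-y^*(c)$, which is an integer of absolute value less than $\ell<\bar m_0$. The slots $(0,p)$ show that it is divisible by $\bar m_0$. Hence $e_0=e_0^*$. ∎

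**Proof of Lemma 9:** For $r=1$ the two averages coincide, so let $r\ge2$. Take $q$ from the definition of resonance.

As $j\in[0,k)$ runs through a residue class modulo $q$, the point $a^*+jd^*-a$ moves monotonically round $\mathbb R/d\mathbb Z$, through a distance of at most $P/2$. It cannot leave and re-enter an arc of length at most $2w$. For each $0\le u<1$, the set $\{j\in[0,k):f(j)>u\}$ is therefore a disjoint union of $q$ sets. Each of these is the intersection of a residue class with an interval $\mathcal J\subseteq[0,k)$.

For uniform $j\in[0,k)$, such a set has probability $|\mathcal J|/(kq)+O(1/k)$. Now let $c$ be a uniform row. Since $J_i/J_{i-1}\ge C$, the integer $\langle c,J\rangle$ lies in the block $[c_rJ_r,(c_r+1)J_r)$. All but at most two of these $C$ blocks lie wholly inside or wholly outside $\mathcal J$. Given $c_2,\dots,c_r$, each residue class has probability $1/q+O(1/C)$, because $J_1=1$. The same set therefore contains $\langle c,J\rangle$ with probability $|\mathcal J|/(kq)+O(1/C)$.

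Summing over the classes and integrating over $u$ bounds the difference between the two averages by $O(q/C)=o(\delta)$. ∎
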